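\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PD}{\mathcal{PD}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\sh}{\mathrm{sh}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{The Exact Threshold for Non-Adaptive Group Testing\\ with Finitely Divisible Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Group testing seeks to find $d$ defective items among $n$ by testing pools of items. We study the non-adaptive problem in which each item can take part in at most $\gamma$ tests. For $d\ll\sqrt n$, the known upper and lower bounds on the number of tests differ by a factor of $e$. We close this gap for every constant $\gamma\ge3$ and $d=\Theta(n^\theta)$ with $0<\theta<\frac{\gamma-1}{2\gamma-1}$. The threshold is $c_\gamma d(n/d)^{1/\gamma}$, where $c_\gamma$ is given by a variational formula. Below the threshold, the error probability tends to one for every test design, random or deterministic. Above it, a spatially coupled design and a polynomial-time decoder recover the defective set exactly. Neither of the known bounds is tight: $c_\gamma$ strictly exceeds the constant in the counting bound, and is roughly half of that of the Definite Defectives algorithm when $\gamma=3$. The main step is to carry out an interpolation argument on an arbitrary fixed design. We show that unless the design contains many small dense blocks, which cause errors by themselves, the posterior probabilities within a typical test fluctuate at least as much as they would under random pooling.
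\end{abstract}

\section{Introduction}

In group testing, a population of $n$ items contains $d$ defectives, and a test on a pool of items reports whether the pool contains one of them. The problem originated in medical screening \cite{Dor43} and has since found many other uses \cite{Ald19}. We consider noiseless, non-adaptive testing, in which all pools are fixed in advance.

A physical sample can only be split into a few parts. This led Gandikota \emph{et al.} \cite{Gan19} to study \emph{$\gamma$-divisible items}, each of which may appear in at most $\gamma$ tests. Tan and Scarlett \cite{Tan20} improved the bounds for this model and asked for the optimal constant factors. The subsequent work \cite{Geb22} reduced the gap to a factor of $e$ for $d\ll\sqrt n$, and left the threshold in that regime as an open problem.

In this paper we determine the threshold when $\gamma\ge3$ is constant, over most of that regime. Without the constraint, the threshold for sufficiently sparse instances is the counting bound \cite{Coj21}. With a constant $\gamma$, we find that no non-adaptive design attains the counting bound. The test outcomes are necessarily dependent, and the problem is to find the least amount of dependence that any design must have.

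\subsection{Problem Setup}

The defective set $\D$ is uniform among the $d$-element subsets of $\{1,\dots,n\}$, where $d=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. A \emph{design} with $T$ tests assigns to each item $i$ a set $E_i\subseteq\{1,\dots,T\}$ with $|E_i|\le\gamma$. The integer $\gamma\ge3$ is fixed throughout. We write $I_t=\{i:t\in E_i\}$ for the pool of test $t$, and $x_i=\one\{i\in\D\}$. The outcome of test $t$ is
\begin{equation}
y_t=\bigvee_{i\in I_t}x_i .
\end{equation}
A decoder knows $d$, the design and $y=(y_t)$, and outputs an estimate $\widehat\D$. The error probability is $P_e=\PP(\widehat\D\ne\D)$, averaged also over any randomness in the design and the decoder. We put
\begin{equation}
q=\frac dn,\qquad p=q^{1/\gamma},\qquad\text{so that}\qquad d\Big(\frac nd\Big)^{1/\gamma}=\frac dp .
\end{equation}

\subsection{Related Work}

For $\theta<\frac12$, the following two results summarize the known bounds.

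\begin{theorem}[\cite{Tan20,Geb22}]\label{thm:old1}
If $T\le c\,d(n/d)^{1/\gamma}$ with $c<\gamma/e$, then $P_e\to1$ for every design and decoder, even if the tests are adaptive.
\end{theorem}

\begin{theorem}[\cite{Geb22}]\label{thm:old2}
If $\theta<\frac12$ and $T\ge c\,d(n/d)^{1/\gamma}$ with $c>\gamma$, then the Definite Defectives (DD) decoder succeeds with probability $\Omega(1)$ when each item selects $\gamma$ tests uniformly at random.
\end{theorem}

Theorem~\ref{thm:old1} comes from the counting bound $1-P_e\le\sum_{k\le\gamma d}\binom Tk/\binom nd$. Evaluating this bound with Stirling's formula improves its constant to $\gamma e^{-1+1/\gamma}$. For $\theta>\frac12$ the optimal number of tests has a larger order, and its constant is known when $\gamma$ grows with $n$ \cite{Geb22}.

Under the uniformly random design, the items that avoid all negative tests form a hypergraph with a planted near-perfect matching. The recovery threshold for planted matchings is known for graphs \cite{Din21}. For hypergraphs, Adomaityte \emph{et al.} \cite{Ado22} gave predictions based on the Bethe free energy, and Villani and Yang \cite{Vil26} proved upper and lower bounds that approach each other as the edge size grows. Our variational formula is also of Bethe type. Those works concern particular random models, whereas here the hypergraph may be designed freely, and the converse has to exclude irregular, geometric and algebraic constructions.

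We use several known ideas. Replacing constraints by independent side information is the interpolation method for random sparse systems \cite{Fra03,Mon05}. Bounding pairwise correlations by a small random perturbation goes back to \cite{Mon08,Rag12}; see \cite{Koz23} for a related use on deterministic hypergraphs. We also use a Poisson comparison in the style of the Chen--Stein method \cite{Bar92}, and a blowing-up argument \cite{Ahl76}. Spatial coupling comes from coding theory \cite{Kud11} and gives optimal unconstrained group testing designs \cite{Coj21}. Our analysis of it adapts the shift argument of \cite{Kum14}.

\subsection{Overview of the Paper}

\begin{itemize}
\item In Section~\ref{sec:conv} we define $c_\gamma$ and prove a strong converse for arbitrary designs (Theorem~\ref{thm:conv}). Interpolation normally relies on the randomness of the design. Lemmas~\ref{lem:detach} and~\ref{lem:poisson} provide a substitute for that randomness, and are the main new ingredients. We also bound $c_\gamma$ explicitly (Corollary~\ref{cor:value}).
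\item In Section~\ref{sec:ach} we attain $c_\gamma$ with a polynomial-time decoder (Theorem~\ref{thm:ach}).
\end{itemize}

\textbf{Notation.} Logarithms are natural, $h$ is the binary entropy function, and $a_+=\max\{a,0\}$. We write $a\lesssim b$ for $a\le n^{o(1)}b$. An event holds \emph{w.h.p.} if its probability tends to one.

\section{The Converse}\label{sec:conv}

\subsection{Converse Bound for Arbitrary Designs}

Let $G(x)=(1+x)\log(1+x)-x\log x$ and $\phi(z)=1-z+z\log z$. For a random variable $U\ge0$ with finite mean, let $L_U(s)=\E e^{-sU}$, let $U_1,\dots,U_\gamma$ be independent copies of $U$, and define
\begin{equation}
\Phi(U)=\E\,G(U_1\cdots U_\gamma),\qquad
\Psi(U)=\int_0^\infty\phi(L_U(s))\frac{ds}{s^2}.
\end{equation}
The threshold constant is
\begin{equation}\label{eq:c}
c_\gamma=\sup_{U\not\equiv0}\frac{\Phi(U)}{\Psi(U)} .
\end{equation}

\begin{theorem}\label{thm:conv}
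\emph{(General Converse Bound)} Let $\gamma\ge3$, $\theta\in(0,1)$ and $0<c<c_\gamma$. For every non-adaptive design with $\gamma$-divisible items and $T\le c\,d(n/d)^{1/\gamma}$ tests, and every decoder, we have $P_e\to1$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfconv}.
\end{proof}

To interpret \eqref{eq:c}, suppose that each item were measured $\gamma$ times in isolation, with false positives occurring at known rates $pU$. The remaining uncertainty about $\D$ would be about $d\,\Phi(U)$ nats. We show that replacing the isolated measurements by pooled tests removes at most $p\,\Psi(U)$ nats per test. Recovery therefore requires $Tp\,\Psi(U)\ge(1-o(1))d\,\Phi(U)$.

\begin{corollary}\label{cor:value}
\emph{(Value of the Constant)} Let $M_\gamma=\sup_{0<\alpha<1}\alpha^{\gamma-2}(1-\alpha)^{-(1-\alpha)/\alpha}$. Then $\log M_\gamma\le e^{2-\gamma}$, and
\begin{equation}
\gamma e^{-1+1/\gamma}<\max_{u>0}\frac{G(u^\gamma)}u\le c_\gamma\le\gamma e^{-1+1/\gamma}M_\gamma^{1/\gamma}.
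\end{equation}
\end{corollary}
\begin{proof}
See Section~\ref{sec:pfvalue}.
\end{proof}

\textit{Comparisons:} The table lists the coefficients of $d(n/d)^{1/\gamma}$, with the intervals taken from Corollary~\ref{cor:value}.
\begin{center}
\begin{tabular}{c|cccc}
$\gamma$&Theorem~\ref{thm:old1}&Counting bound&$c_\gamma$&Theorem~\ref{thm:old2}\\\hline
3&1.104&1.540&$[1.581,\,1.636]$&3\\
4&1.472&1.889&$[1.902,\,1.917]$&4\\
5&1.839&2.247&$[2.250,\,2.256]$&5
\end{tabular}
\end{center}

\subsection{Preliminary Definitions and Results}

For $a_1,\dots,a_m\ge0$ with sum $a$, define
\begin{equation}\label{eq:J}
J(a_1,\dots,a_m)=a\log a-\sum_ia_i\log a_i
=\int_0^\infty\Big[\sum_i(1-e^{-sa_i})-(1-e^{-sa})\Big]\frac{ds}{s^2}.
\end{equation}
The second equality follows by differentiating in $a_i$ and using Frullani's integral. In particular,
\begin{equation}\label{eq:J2}
J(a,b)=\int_0^\infty(1-e^{-sa})(1-e^{-sb})\frac{ds}{s^2},\qquad G(x)=J(x,1).
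\end{equation}
The function $J(a,b)$ is homogeneous of degree one, and is increasing and concave in each argument. Differentiation shows that $2\sqrt x-G(x)$ is increasing and concave, and that $\min\{1,x\}\le G(x)\le2\sqrt x$. Jensen's inequality gives $\phi(L_U(s))\le\min\{1,(s\E U)^2\}$. Hence $\Phi$ and $\Psi$ are continuous under convergence in law with bounded means. In \eqref{eq:c} we may therefore restrict $U$ to take values in a compact subset of $(0,\infty)$.

For the converse we may assume that $T=\lfloor cd/p\rfloor$, by adding empty tests. All entropies of $x$ and $y$ below refer to the \emph{i.i.d.\ prior}, under which the $x_i$ are independent Bernoulli$(q)$. Fix $\zeta=\frac1{10}\min\{\theta,\frac{1-\theta}\gamma\}$. For a set $A$ of tests, let $\deg(A)=|\{i:A\subseteq E_i\}|$.

\begin{definition}
A \emph{block} is a set of $\lceil n^{-\zeta}/q\rceil$ items with the following property. For some $1\le k<\gamma$, there are a family $\mathcal A$ of at most $n^\zeta p^{-k}$ sets of $k$ tests, and a family $\mathcal B$ of at most $n^\zeta p^{-(\gamma-k)}$ sets of $\gamma-k$ tests, such that each of the items has $E_i=A\cup B$ for some $A\in\mathcal A$ and $B\in\mathcal B$.
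\end{definition}

\begin{definition}
A design with at most $n$ items is \emph{clean} if every item is in exactly $\gamma$ tests, there is no block, and
\begin{equation}\label{eq:deg}
\deg(A)\le p^{|A|-\gamma}\log n\qquad\text{whenever }1\le|A|\le\gamma.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:clean}
Suppose that a sequence of deterministic designs with $T$ tests, and deterministic decoders, has $1-P_e\ge\delta$ for a fixed $\delta>0$. Then deleting $o(n)$ items leaves a clean design with $H(x\mid y)=o(d)$.
\end{lemma}
\begin{proof}
Let $f(\D)$ be the least value of $|\D\setminus\D'|$ over correctly decoded sets $\D'$. Exposing the elements of $\D$ one at a time gives a martingale with increments at most one, so $\mathrm{Var}f\le d$. Since $\PP(f=0)\ge\delta$, we get $\E f\le\sqrt{d/\delta}$. The i.i.d.\ vector $x$ can be coupled to $\D$ at expected Hamming distance at most $\sqrt d$. It can thus be coupled to a correctly decoded $x'$, with outcomes $y'$, so that $x\oplus x'$ and $y\oplus y'$ have expected weight $O(\sqrt d)$. As $y'$ determines $x'$,
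\[
H(x\mid y)\le H(x\oplus x')+H(y\oplus y')=O(\sqrt d\log n)=o(d).
\]
Deleting items cannot increase $H(x\mid y)$, because the old outcomes are determined by the new ones and the independent statuses of the deleted items.

Call an item \emph{bad} if $|E_i|<\gamma$ or if $E_i$ contains a set violating \eqref{eq:deg}, and let there be $\alpha n$ bad items. Partition each $E_i$ into pieces, using one violating set if there is one, and single tests otherwise. The pieces of the defective items determine $y$. For $u\in(0,1]$ we have $h(r)\le r\log\frac1u+u$, so a random subset of an $M$-element set has entropy at most $Mu$, plus $\log\frac1u$ times its expected size. Apply this to the single tests with $u=p$, and to the violating $k$-sets, of which there are $O(dp^{-k}/\log n)$, with $u=p^k\log n$. This gives
\[
H(y)\le d\log\tfrac1q-\alpha d\log\log n+O(d).
\]
Since $H(y)=H(x)-o(d)\ge d\log\frac1q$, we have $\alpha=o(1)$. Delete the bad items.

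Now consider a block among the remaining items. By \eqref{eq:deg} it defines a bipartite graph on $(\mathcal A,\mathcal B)$ with $m\gtrsim n^{-\zeta}/q$ distinct edges. By the Cauchy--Schwarz inequality, this graph has at least $m^4/(|\mathcal A||\mathcal B|)^2\gtrsim n^{-8\zeta}q^{-2}$ closed walks of length four. Only $O(m(|\mathcal A|+|\mathcal B|))=O(pq^{-2})$ of them are degenerate. The two pairs of opposite edges in a four-cycle cover the same tests. Hence, even a decoder that sees the outcomes produced by this block alone errs on it with probability $\gtrsim n^{-8\zeta}$ under the i.i.d.\ prior.

If there were $d$ disjoint blocks, the success probability under that prior would be at most $\exp(-dn^{-9\zeta})$. Conditioning on exactly $d$ defectives multiplies this by at most $n+1$, contradicting $1-P_e\ge\delta$. A maximal family of disjoint blocks therefore covers $o(n)$ items, and we delete these as well.
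\end{proof}

The next definitions describe how two items in the same test can be related through the rest of a design. They apply to a clean design with any number of tests, at most $T$ of which have been designated as \emph{centers}.

\begin{definition}
A \emph{cherry} is a triple $C=(t,i,j)$, where $t$ is a center and $i,j\in I_t$ (possibly $i=j$). Put $V(C)=(E_i\cup E_j)\setminus\{t\}$, and give $C$ the weight $\mu(C)=p^{|V(C)|}$. For $\eta>0$, a set $S$ of tests is \emph{crowded} if
\begin{equation}\label{eq:crowded}
\sum_{C:\,V(C)\supseteq S}\mu(C)\ge n^{-\eta}p^{|S|-1}.
\end{equation}
For $K\subseteq E_i\setminus\{t\}$, the cherry $(t,i,j)$ is \emph{$K$-linked} if $K\cap E_j=\emptyset$ and some crowded subset of $V(C)$ meets both $K$ and $E_j$.
\end{definition}

Summing \eqref{eq:deg} over the possible intersections $E_i\cap E_j$ gives
\begin{equation}\label{eq:total}
\sum_j\mu(t,i,j)\lesssim p^{\gamma-1},\qquad\sum_C\mu(C)\lesssim np^{\gamma-1}=\Theta(T).
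\end{equation}

\begin{lemma}\label{lem:detach}
There is a constant $\eta>0$ such that the following holds for all large $n$ and every clean design with at most $T$ centers. One can choose a non-empty set $K_{t,i}\subseteq E_i\setminus\{t\}$ for each center $t$ and $i\in I_t$, so that the cherries $(t,i,j)$ that are $K_{t,i}$-linked have total weight at most $n^{-\eta}T$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pfdetach}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv} (General Converse Bound)}\label{sec:pfconv}

Suppose that $1-P_e$ is bounded away from zero along a subsequence. After fixing the randomness of the design and the decoder, Lemma~\ref{lem:clean} gives a clean design on $(1-o(1))n$ items with $H(x\mid y)=o(d)$. Fix $U$ with values in a compact subset of $(0,\infty)$. We show that $\Phi(U)\le c\Psi(U)$, which contradicts $c<c_\gamma$ for a suitable $U$.

\paragraph{The interpolating model}
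Let $\epsilon=(\log n)^{-2}$ and $\tau\in[0,1]$. Each test is independently \emph{split} with probability $\tau$, and is otherwise \emph{intact}. The tests produce binary \emph{readings} as follows, with all noise variables independent.
\begin{itemize}
\item An intact test $t$ gives one reading, namely $y_t\vee\mathrm{Bernoulli}(\epsilon p)$.
\item A split test $t$ gives one reading for each $i\in I_t$, namely $x_i\vee\mathrm{Bernoulli}(pU_{t,i})$, where the $U_{t,i}$ are independent copies of $U$.
\end{itemize}
We then draw $\sigma$ uniformly from $[\epsilon,2\epsilon]$ and erase each reading independently with probability $\sigma$. Let $\Gamma$ consist of $\sigma$, the states of the tests, the $U_{t,i}$ and the erasure pattern. Let $Y$ be the set of retained readings that are positive, and put $F(\tau)=H(x\mid Y,\Gamma)$.

At $\tau=0$, the vector $y$ is determined by $Y$, the erased outcomes and the locations of the false positives. Since $\sum_tH(y_t)\le\gamma nh(q)$,
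\begin{equation}\label{eq:F0}
F(0)\le H(x\mid y)+2\epsilon\gamma nh(q)+Th(\epsilon p)=o(d).
\end{equation}
At $\tau=1$ the items are observed separately. Restoring the erased readings gives
\begin{equation}\label{eq:F1}
F(1)\ge(1-o(1))\,n\,\E J\big(q,(1-q)p^\gamma U_1\cdots U_\gamma\big)=(\Phi(U)-o(1))\,d.
\end{equation}

\paragraph{Bounding the derivative}
Let $\mathcal O_t$ consist of $\sigma$ and everything observed from the tests other than $t$. Let $\pi_{t,i}$ be the probability, given $\mathcal O_t$, that $i$ is the only defective in $I_t$. The readings of $t$ depend on $x$ only through $x_{I_t}$, so
\[
F'(\tau)=\sum_t\big(H_t^{\rm split}-H_t^{\rm intact}\big),
\]
where each term is the entropy of $x_{I_t}$ given $\mathcal O_t$ and the observations from $t$ in the stated form. An intact reading is less informative than the number of defectives in $I_t$. Keeping only the contribution in which this number is one, we get
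\[
H_t^{\rm intact}\ge\E J\big((\pi_{t,i})_{i\in I_t}\big).
\]
With $\bar\pi_{t,i}=\PP(x_i=1\mid\mathcal O_t)$, subadditivity of entropy gives
\[
H_t^{\rm split}\le\sum_{i\in I_t}\big(\E J(\bar\pi_{t,i},pU)+2\epsilon h(q)\big)
\le\sum_{i\in I_t}\big(\E J(\pi_{t,i},pU)+o(q)\big).
\]
The last step uses the subadditivity and concavity of $J(\cdot,b)$, together with $\E[\bar\pi_{t,i}-\pi_{t,i}]\le q^2|I_t|\le qp\log n$. By \eqref{eq:J} and \eqref{eq:J2}, uniformly in $\tau$,
\begin{equation}\label{eq:deriv}
F'(\tau)\le Tp\int_0^\infty g_n(\tau,s)\frac{ds}{s^2}+o(d),
\end{equation}
where
\begin{equation}\label{eq:g}
g_n(\tau,s)=\frac1T\sum_t\E\Big[1-\prod_{i\in I_t}e^{-s\pi_{t,i}/p}-L_U(s)\sum_{i\in I_t}\big(1-e^{-s\pi_{t,i}/p}\big)\Big].
\end{equation}
If the points $(\pi_{t,i})_i$ formed a Poisson process, the expectation would equal $1-e^{-m}-L_U(s)m$ for some $m\ge0$, and
\begin{equation}\label{eq:legendre}
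\max_{m\ge0}\,(1-e^{-m}-Lm)=\phi(L)\qquad(0<L\le1).
\end{equation}
The following lemma gives the same bound for every clean design.

\begin{lemma}\label{lem:poisson}
For fixed $\tau<1$ and $s>0$, we have $g_n(\tau,s)\le\phi(L_U(s))+o(1)$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:pfpoisson}.
\end{proof}

\paragraph{Combining the bounds}
The bracket in \eqref{eq:g} is at most $1$, and is also at most $(1-L_U(s))\sum_is\pi_{t,i}/p$. Thus $g_n\le\min\{1,O(s^2)\}$ uniformly in $n$ and $\tau$. Integrating \eqref{eq:deriv} and applying the reverse Fatou lemma gives $F(1)-F(0)\le(c\Psi(U)+o(1))d$. Together with \eqref{eq:F0} and \eqref{eq:F1}, this yields $\Phi(U)\le c\Psi(U)$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:poisson} (Poisson Comparison)}\label{sec:pfpoisson}

The idea is that the posteriors for all $T$ tests are computed from the same observations, in which only about $d\ll T$ pairs of positive readings interact strongly. Lemma~\ref{lem:detach} ensures that so few pairs cannot affect a typical test.

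\paragraph{Expressing the posteriors as ratios}
For a set $S$ of retained readings, let $Z(S)=\PP(Y=S\mid\Gamma)$. We will repeatedly use
\begin{align}
Z(S\cup A)&\ge(\epsilon p)^{|A|}Z(S)&&\text{if }A\cap S=\emptyset,\label{eq:Z1}\\
\PP(A\subseteq Y\mid\Gamma)&\lesssim p^{|A|}&&\text{if }|A|\le4\gamma.\label{eq:Z2}
\end{align}
The first bound holds because each reading has independent noise of rate at least $\epsilon p$. For the second, partition $A$ into parts that are made positive by distinct sources. By \eqref{eq:deg}, the items and noise variables that could cause a part $A'$ have total probability $O(p^{|A'|}\log n)$.

The readings, whether retained or not, form a design in their own right. It satisfies \eqref{eq:deg}, since a split reading contains one item. It has no block, since mapping readings back to their tests would give a block in the original design. We apply Lemma~\ref{lem:detach} to it, with the intact tests as centers.

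Call a test \emph{hidden} if it is intact and its reading is erased. The law of $(\pi_{t,i})_i$ is unchanged if we overwrite the state of $t$ to make it hidden, so consider such a $t$. For $i\in I_t$, let $R_i$ be the set of its other $\gamma-1$ readings, and let $K_i=K_{t,i}\subseteq R_i$. If all readings in $R_i$ are retained, define
\[
\hat\pi_i(S)=\one\{R_i\subseteq S\}\,\frac{qZ(S\setminus R_i)}{Z(S)},\qquad z_i(S)=1-e^{-s\hat\pi_i(S)/p}.
\]
Otherwise put $\hat\pi_i=z_i=0$; such items are omitted from all sums below.

In the first case, the measures $\pi_{t,i}(S)Z(S)$ and $\hat\pi_i(S)Z(S)$ have mass at most $q$. Both dominate
\[
q\,\PP(x_{I_t}=0,\ Y\cap R_i=\emptyset,\ Y\cup R_i=S\mid\Gamma),
\]
which has mass $(1-o(1))q$. The second case has probability $O(\epsilon)$. Hence $\E|\pi_{t,i}-\hat\pi_i|=o(q)$, and replacing $\pi_{t,i}$ by $\hat\pi_i$ changes \eqref{eq:g} by $o(1)$. Put
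\[
\xi_t=\Big(\E\Big[1-\prod_i(1-z_i(Y))-L_U(s)\sum_iz_i(Y)\,\Big|\,\Gamma\Big]-\phi(L_U(s))\Big)_+ .
\]
Given the rest of $\Gamma$, test $t$ is hidden with probability at least $(1-\tau)\epsilon$. It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E\sum_{t\text{ hidden}}\xi_t\le n^{-\Omega(1)}T .
\end{equation}

\paragraph{Reduction to pairs of items}
Condition on $\Gamma$ and fix a hidden $t$. Define
\[
m_i(S)=\one\{K_i\cap S=\emptyset\}\,\frac{z_i(S\cup K_i)Z(S\cup K_i)}{Z(S)},\qquad m=\sum_im_i .
\]
For every function $f$, a change of variable gives
\begin{equation}\label{eq:change}
\E[m_i(Y)f(Y)]=\E[z_i(Y)f(Y\setminus K_i)].
\end{equation}
In particular $\E m=\E\sum_iz_i$. For $r\in[0,1]$ let $W=e^{-(1-r)m}\prod_j(1-rz_j)$, and let $W_i$ be the same expression without the factor $1-rz_i$. Since $z_i(Y\setminus K_i)=0$, identity \eqref{eq:change} gives
\[
-\frac{d}{dr}\E W(Y)=\sum_i\E\big[z_i(Y)\big(W_i(Y)-W_i(Y\setminus K_i)\big)\big].
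\]
Each $W_i$ is non-increasing and $1$-Lipschitz in every $z_j$ and $m_j$. Integrating over $r$ and using \eqref{eq:legendre}, we obtain $\xi_t\le\sum_{i,j}\mathrm{err}(t,i,j)$, where
\begin{equation}\label{eq:err}
\mathrm{err}(t,i,j)=\E\Big[z_i(Y)\Big\{\big(z_j(Y\setminus K_i)-z_j(Y)\big)_++\big(m_j(Y\setminus K_i)-m_j(Y)\big)_+\Big\}\,\Big|\,\Gamma\Big].
\end{equation}

\paragraph{Few pairs of readings interact}
Let $\kappa=n^{-\eta/4}$. Two distinct retained readings $a,b\notin S$ are \emph{strong at $S$} if
\begin{equation}\label{eq:strong}
\Big|\log\frac{Z(S\cup\{a,b\})\,Z(S)}{Z(S\cup\{a\})\,Z(S\cup\{b\})}\Big|>\kappa .
\end{equation}
We claim that, averaging over $\Gamma$ as well as $Y$,
\begin{equation}\label{eq:pin}
\E\big|\{(a,b):(a,b)\text{ is strong at }Y\}\big|\lesssim\kappa^{-2}p^{-2}d .
\end{equation}

To prove this, fix the states and the $U_{t,i}$, and write $Y_a$ for the value of reading $a$. Let $f_a(\sigma)$ be the entropy of $Y_a$ given the other retained readings, averaged over the erasure pattern. Then $f_a'(\sigma)$ is the sum over $b\ne a$ of the mutual information between $Y_a$ and $Y_b$ given the remaining retained readings. The total increase of $f_a$ is at most $I(Y_a;x)$, and $\sum_aI(Y_a;x)\le\gamma nh(q)$. The sum of these conditional mutual informations over all pairs, averaged over $\sigma$, is thus at most $\gamma nh(q)/\epsilon\lesssim d$.

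Now suppose that $(a,b)$ is strong at $S$. One of the four values of $Z$ in \eqref{eq:strong} then differs by a factor of at least $e^{\kappa/4}$ from the value it would have if $Y_a$ and $Y_b$ were conditionally independent with the same marginals. All four values are at least $(\epsilon p)^2Z(S)$ by \eqref{eq:Z1}. Since relative entropy dominates squared Hellinger distance, $S$ contributes $\Omega(\kappa^2\epsilon^2p^2Z(S))$ to the conditional mutual information of the pair. This proves \eqref{eq:pin}.

\paragraph{Bounding the error terms}
Condition on $\Gamma$ again, and let $C=(t,i,j)$. For $K\subseteq R_i\subseteq S$, inequality \eqref{eq:Z1} gives
\begin{equation}\label{eq:basic}
Z(S)z_i(S)\le sp^{\gamma-1}Z(S\setminus R_i)\lesssim p^{|K|}Z(S\setminus K).
\end{equation}
In particular, $m_j\lesssim p^{|K_j|}$.

Suppose first that $K_i\cap R_j\ne\emptyset$. Then $z_j(Y\setminus K_i)=0$. Moreover, $z_i(Y)m_j(Y\setminus K_i)=0$ unless $K_i\cap K_j\ne\emptyset$ and $Y\setminus K_i$ contains $V(C)\setminus(K_i\cup K_j)$. By \eqref{eq:basic} and \eqref{eq:Z2},
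\begin{equation}\label{eq:case1}
\mathrm{err}(C)\lesssim p^{|K_i|+|K_j|+|V(C)|-|K_i\cup K_j|}\le p\,\mu(C)
\end{equation}
whenever $\mathrm{err}(C)$ is non-zero.

Suppose next that $K_i\cap R_j=\emptyset$, and let $S_0=Y\setminus(K_i\cup R_j)$. The two terms in \eqref{eq:err} vanish unless $Y=S_0\cup K_i\cup R_j$ and $Y=S_0\cup K_i\cup(R_j\setminus K_j)$, respectively. In both cases $S_0$ must contain the rest of $V(C)$. Applying \eqref{eq:basic} to $(i,K_i)$ and then to $(j,R_j)$ gives, in the respective cases,
\[
Z(Y)z_i(Y)z_j(Y\setminus K_i)\lesssim\mu(C)\,\omega(S_0),\qquad
Z(Y)z_i(Y)m_j(Y\setminus K_i)\lesssim\mu(C)\,\omega(S_0),
\]
where $\omega(S)=p^{-|S\cap V(C)|}Z(S)$. By \eqref{eq:Z2} we have $\sum_S\omega(S)\lesssim1$, so
\begin{equation}\label{eq:trivial}
\mathrm{err}(C)\lesssim\mu(C).
\end{equation}

We can say more. Adding $K_i$ to $S_0\cup R_j$ multiplies $\hat\pi_j$ by
\[
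\frac{Z(S_0\cup K_i)\,Z(S_0\cup R_j)}{Z(S_0\cup K_i\cup R_j)\,Z(S_0)} .
\]
The reciprocal of this ratio is a telescoping product of at most $\gamma^2$ ratios of the form \eqref{eq:strong}. Each has $a\in R_j$, $b\in K_i$, and a base set $S_1$ with $S_0\subseteq S_1\subseteq S_0\cup K_i\cup R_j$. The change in the factor $Z(S\cup K_j)/Z(S)$ of $m_j$ is a product of the same kind. If none of these pairs is strong at its base set, then $z_j$ and $m_j$ change by a factor $1+O(\kappa)$. Otherwise we use that $S_1$ determines $S_0$, and that $\omega(S_0)\lesssim\omega(S_1)$ by \eqref{eq:Z1}. Hence
\begin{equation}\label{eq:case2}
\mathrm{err}(C)\lesssim\kappa\mu(C)+\sum_{a\in R_j,\,b\in K_i}\E\big[\one\{(a,b)\text{ strong at }Y\}\,\mu(C)\,p^{-|Y\cap V(C)\setminus\{a,b\}|}\,\big|\,\Gamma\big].
\end{equation}

Let $\mathcal C_{ab}$ be the set of cherries of this second type that are not $K_i$-linked and have $a\in R_j$ and $b\in K_i$. Put
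\[
N_{ab}=\sum_{C\in\mathcal C_{ab}}\mu(C)\,p^{-|Y\cap V(C)\setminus\{a,b\}|}.
\]
For $C,C'\in\mathcal C_{ab}$, the set $V(C)\cap V(C')$ contains $a$ and $b$, so it is not crowded. By \eqref{eq:Z2} and \eqref{eq:crowded},
\[
\E[N_{ab}^2\mid\Gamma]\lesssim\sum_{C,C'\in\mathcal C_{ab}}\mu(C)\mu(C')\,p^{2-|V(C)\cap V(C')|}
\lesssim n^{-\eta}p\sum_{C\in\mathcal C_{ab}}\mu(C).
\]
Thus $\sum_{a,b}\E N_{ab}^2\lesssim n^{-\eta}pT$ by \eqref{eq:total}. The Cauchy--Schwarz inequality and \eqref{eq:pin} now give
\[
\E\sum_{a,b}\one\{(a,b)\text{ strong at }Y\}N_{ab}\lesssim\big(\kappa^{-2}p^{-2}d\cdot n^{-\eta}pT\big)^{1/2}\lesssim n^{-\eta/4}T .
\]
Finally, use \eqref{eq:case1} for the first type of cherry, \eqref{eq:trivial} and Lemma~\ref{lem:detach} for the linked cherries, and \eqref{eq:case2} for the rest. The total is $\lesssim(p+n^{-\eta/4})T$, which proves \eqref{eq:goal}. \hfill$\square$

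\subsection{Proof of Lemma~\ref{lem:detach} (Choice of the Sets $K_{t,i}$)}\label{sec:pfdetach}

If the lemma fails, there is a sequence of counterexamples with $n\to\infty$ and $\eta\to0$. We show that they contain blocks.

Call a random variable \emph{flat} if its largest atom is $\lesssim1/N$, where $N$ is the number of values it takes. Its entropy is then $\log N-o(\log n)$. Given boundedly many functions on a set of size $n^{O(1)}$, we can make all of them flat under the uniform distribution by passing to a fraction $\gtrsim1$ of the set. To do so, keep the elements whose fiber sizes lie in the most common combination of dyadic ranges.

In this proof, entropies are divided by $\log\frac1p$, and we pass to subsequences along which they converge. All entropy relations refer to the limits. Put $\Delta=\lim\log d/\log\frac1p$.

\paragraph{Choosing $K$}
By \eqref{eq:total} and the failure of the lemma, there is a family $\mathcal F$ of $\gtrsim n$ pairs $(t,i)$ such that, for \emph{every} non-empty $K\subseteq E_i\setminus\{t\}$, the $K$-linked cherries $(t,i,\cdot)$ have weight $\gtrsim p^{\gamma-1}$. For each pair, list $E_i$ as $X=(X_0,\dots,X_{\gamma-1})$ with $X_0=t$. We may assume that every subtuple $X_A$ is flat on $\mathcal F$. Its entropy is then the same under every distribution on $\mathcal F$ whose atoms are $\lesssim1/n$. By \eqref{eq:deg},
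\begin{equation}\label{eq:lower}
H(X_A)\ge\Delta+|A|\qquad(A\ne\emptyset).
\end{equation}
Call $A$ \emph{tight} if equality holds. The full index set is tight, and so is $\{0\}$ because there are at most $T$ centers. By submodularity, the union of two intersecting tight sets is tight.

Let $\Omega=\{1,\dots,\gamma-1\}$. Choose a maximal proper subset $B$ of $\Omega$ such that
\begin{enumerate}
\item $B\cup\{0\}$ is tight, and
\item every tight subset of $\Omega$ is either contained in $B$ or disjoint from it.
\end{enumerate}
This is possible because the empty set qualifies. Put $K=\Omega\setminus B$ and $\bar K=B\cup\{0\}$.

\paragraph{A random linked cherry}
The $X_K$-linked cherries with $(t,i)\in\mathcal F$ have total weight $\gtrsim T$. For each one, fix a crowded set that witnesses this, and write it as $X_A\cup X'$, where $X'$ is a tuple of $k\ge0$ tests from $E_j\setminus E_i$. Let $Q$ index $E_i\cap E_j$, so that $0\in Q\subseteq\bar K$. The set $A\subseteq\Omega$ meets $K$, and either $A$ meets $Q$ or $k\ge1$.

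Restrict to the triple $(A,Q,k)$ of greatest total weight, and put $g=\gamma-|Q|$. This leaves $\gtrsim np^{-g}$ cherries. We may also assume that $X'$, $(X',X_K)$, $(X',X_{\bar K})$ and $(X',X)$ are flat. Choose one of these cherries uniformly. By \eqref{eq:deg}, each value of $(t,i)$, and each value of $j$, occurs in $\lesssim p^{-g}$ of them. Both variables therefore have atoms $\lesssim1/n$, and $H(j\mid t,i)\ge g$.

Again by \eqref{eq:deg}, we have $H(j\mid X_Q)\le g$ and $H(j\mid X_Q,X')\le g-k$. Since $j$ determines $X'$ up to boundedly many choices, it follows that
\begin{equation}\label{eq:markov}
I(X';X\mid X_{\bar K})\le I(X';X\mid X_Q)=0,\qquad H(X'\mid X)\ge k .
\end{equation}
By \eqref{eq:crowded} and \eqref{eq:total}, there are $\lesssim dp^{-|A|-k}$ crowded sets of size $|A|+k$. Hence
\[
H(X_A)+H(X'\mid X_A)\le\Delta+|A|+k .
\]
Comparing this with \eqref{eq:lower} and \eqref{eq:markov}, we see that $A$ is tight and that $H(X'\mid X_A)=H(X'\mid X)=k$. Property 2) gives $A\subseteq K$, so $A$ misses $Q$ and $k\ge1$. As in \eqref{eq:lower}, we then have $H(X')\ge\Delta+k$. Therefore
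\begin{equation}\label{eq:common}
I(X';X_A)=I(X';X)=I(X';X_{\bar K})\ge\Delta .
\end{equation}

Let $K_0$ be the maximal tight subset of $\Omega$ containing $A$, so that $K_0\subseteq K$. By \eqref{eq:markov} and \eqref{eq:common},
\begin{equation}\label{eq:dp}
I(X_{K_0};X_{\bar K})\ge I(X_{K_0};X')\ge\Delta .
\end{equation}
Since $K_0$ and $\bar K$ are tight and disjoint, their union is tight. Thus $B\cup K_0$ has properties 1) and 2), and the maximality of $B$ forces $K_0=K$. The left side of \eqref{eq:dp} then equals $\Delta$, so equality holds in \eqref{eq:common}. We conclude that
\begin{equation}\label{eq:product}
H(X_K\mid X')=|K|,\qquad H(X_{\bar K}\mid X')=\gamma-|K|,\qquad H(X\mid X')=\gamma .
\end{equation}

\paragraph{Extracting a block}
Let $X'$ take $N$ values. By \eqref{eq:product} and flatness, $(X',X_K)$ takes $\lesssim Np^{-|K|}$ values, while each value of $X'$ has probability $\lesssim1/N$. Hence w.h.p.\ $X'$ is compatible with at most $n^\zeta p^{-|K|}$ values of $X_K$, and similarly with at most $n^\zeta p^{-(\gamma-|K|)}$ values of $X_{\bar K}$. Some value of $X'$ with both properties has probability at least $1/(2N)$. The atoms of $(X',X)$ are $\lesssim p^\gamma/N$, so this value is compatible with $\gtrsim1/q$ items. These items contain a block, which is a contradiction. \hfill$\square$

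\subsection{Proof of Corollary~\ref{cor:value} (Value of the Constant)}\label{sec:pfvalue}

A constant $U=u$ has $\Psi(U)=u$, which gives the lower bound on $c_\gamma$. The strict inequality follows from $G(x)>1+\log x$ at $u=e^{1-1/\gamma}$.

For the upper bound, take $\theta<\frac1{\gamma+1}$ and $T=\lceil cd/p\rceil$, and let each item select $\gamma$ tests uniformly with replacement. Since $d^2/T\to0$, the $\gamma d$ tests selected by the defectives are distinct w.h.p. Any other $d$-set with the same outcomes then replaces some $a=\alpha d$ defectives by $a$ non-defectives that cover the same $\gamma a$ tests. By Stirling's formula, the expected number of such sets is at most
\[
\sum_{a=1}^d\binom da\binom na\frac{(\gamma a)!}{T^{\gamma a}}
\le O(1)\sum_{a=1}^d\Big[\Big(\frac\gamma c\Big)^\gamma e^{1-\gamma}\alpha^{\gamma-2}(1-\alpha)^{-(1-\alpha)/\alpha}\Big]^a .
\]
If $c>\gamma e^{-1+1/\gamma}M_\gamma^{1/\gamma}$, the bracket is $O(\alpha)$ and is at most a constant less than one. The sum tends to zero, so Theorem~\ref{thm:conv} implies $c\ge c_\gamma$.

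Finally, put $b=1-\alpha$. The logarithm of the function defining $M_\gamma$ is at most $b\log\frac1b-(\gamma-3)b\le e^{2-\gamma}$. \hfill$\square$

\section{The Matching Design and Decoder}\label{sec:ach}

\subsection{A Spatially Coupled Design with Efficient Decoding}

Given $c>c_\gamma$, fix a rational $c'\in(c_\gamma,c)$ and an integer $M$ with $c'(1+\frac1M)<c$. Let $w$ be a large integer and $N=Mw$. Divide the items evenly into groups $1,\dots,N$. Create groups of tests $1,\dots,N+w-1$, each of size $T_0=\lceil c'd/(pN)\rceil$. An item in group $k$ makes $\gamma$ independent \emph{placements}, each uniform over the tests in groups $k,\dots,k+w-1$. For large $n$ this uses at most $cd/p$ tests.

Put $\beta=\gamma/c'$. Let $\mathcal W_j=\{k:1\le k\le N,\ j-w<k\le j\}$ be the set of item groups that use test group $j$, and let $\ell_j=\beta|\mathcal W_j|/w$. A test in group $j$ is positive with probability $(\ell_j+o(1))p$.

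The decoder is Algorithm~\ref{alg}. It finds most defectives by belief propagation, removes the false positives, and then completes the estimate with a variant of DD. We use the conventions $1/0=\infty$, $1/\infty=0$ and $0\cdot\infty=0$.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\STATE Let $\PD$ be the set of items placed in $\gamma$ distinct tests, all of them positive. Ignore all other items and all negative tests.
\STATE \textbf{Message passing.} Set $u_{t\to i}=\ell_j$ for each test $t$ in group $j$ and each $i\in I_t$. Perform $r$ parallel updates
\[
u_{t\to i}\leftarrow\sum_{i'\in I_t\setminus\{i\}}\Big(\prod_{t'\in E_{i'}\setminus\{t\}}u_{t'\to i'}\Big)^{-1}.
\]
Let $\D_1=\{i:\prod_{t\in E_i}u_{t\to i}<1\}$.
\STATE \textbf{Pruning.} Let $S$ be the set of tests that do not contain exactly one member of $\D_1$. While some unmarked item has at least two tests in $S$, or lies in $\D_1$ and has a test in $S$, mark it and add its tests to $S$. Let $\widehat\D$ be the set of unmarked members of $\D_1$.
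\STATE \textbf{Completion.} Call a test \emph{unexplained} if it contains no member of $\widehat\D$, and an item \emph{live} if it has at least two unexplained tests. While some unexplained test contains exactly one live item, add that item to $\widehat\D$.
\RETURN $\widehat\D$
\end{algorithmic}
\caption{Decoder for the spatially coupled design\label{alg}}
\end{algorithm}

\begin{theorem}\label{thm:ach}
\emph{(Achievability)} Let $\gamma\ge3$, $0<\theta<\frac{\gamma-1}{2\gamma-1}$ and $c>c_\gamma$. For suitable $w$ and $r$ growing slowly with $n$, the above design uses at most $c\,d(n/d)^{1/\gamma}$ tests, and Algorithm~\ref{alg} runs in polynomial time and has $P_e\to0$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pfach}.
\end{proof}

The condition on $\theta$ ensures that $dp^{\gamma-1}\to0$, and is used only for the last two steps of the decoder.

\subsection{Proof of Theorem~\ref{thm:ach} (Achievability)}\label{sec:pfach}

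We first keep $w$ and $r$ fixed as $n\to\infty$. The constants in $O(\cdot)$ below do not depend on $w$.

\paragraph{The distribution of the messages}
Call a test \emph{shared} if it receives at least two placements from defectives. The expected number of defectives in shared tests is $O(dp)=o(d)$. By Chebyshev's inequality, the number of defectives with any given item group and sequence of test groups is w.h.p.\ $1+o(1)$ times its mean.

Condition on the placements of the defectives. The non-defectives are placed independently. Breadth-first exploration and the Poisson approximation to the binomial therefore show that the neighborhood of a random member of $\PD$, to any fixed depth, converges to a tree with the following rules.
\begin{itemize}
\item The further tests of a defective in group $k$ lie in independent uniform groups from $k,\dots,k+w-1$.
\item A test in group $j$ that is reached from a non-defective contains one defective, whose group is uniform in $\mathcal W_j$. A test reached from a defective contains no other defective.
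\item For each $k\in\mathcal W_j$ and $j_1,\dots,j_{\gamma-1}\in\{k,\dots,k+w-1\}$, a test in group $j$ contains an independent Poisson number, of mean $\frac\beta w\prod_a\frac{\ell_{j_a}}w$, of further non-defectives from group $k$ with their other tests in these groups.
\end{itemize}
Similarly, the expected number of non-defective members of $\PD$ from group $k$ with tests in groups $j_1,\dots,j_\gamma$ is $(1+o(1))\frac dN\prod_a\frac{\ell_{j_a}}w$.

On this tree, let $U_j^r$ and $\widetilde U_j^r$ be the messages after $r$ updates from a test in group $j$ to a defective and to a non-defective, respectively. Let $\bar U_k^r$ be the uniform mixture of $U_k^r,\dots,U_{k+w-1}^r$, and let $V_k^r$ be the product of $\gamma-1$ independent copies of $\bar U_k^r$. We claim that
\begin{align}
\ell_j\,\E f(\widetilde U_j^r)&=\E[U_j^rf(U_j^r)]\qquad\text{for all }f\ge0\text{ with }f(\infty)=0,\label{eq:bias}\\
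-\log\E e^{-sU_j^{r+1}}&=\frac\beta w\sum_{k\in\mathcal W_j}\E\big[V_k^r(1-e^{-s/V_k^r})\big].\label{eq:DE}
\end{align}
Identity \eqref{eq:bias} is clear for $r=0$. If it holds for $r$, the non-zero terms that the non-defectives contribute to the next update form a Poisson process with intensity $\nu$, where
\[
\int f\,d\nu=\frac\beta w\sum_{k\in\mathcal W_j}\E[V_k^rf(1/V_k^r)].
\]
This gives \eqref{eq:DE}. A message to a non-defective has one additional term $1/V_k^r$, with $k$ uniform in $\mathcal W_j$, and the law of this term on $(0,\infty)$ is $x\,\nu(dx)/\ell_j$. The sum $U$ of the points of a Poisson process satisfies $\E[Uf(U)]=\int x\,\E f(U+x)\,\nu(dx)$ by the Mecke formula. This gives \eqref{eq:bias} for $r+1$.

Let $\Pi_k$ be the product of $\gamma$ independent copies of $\bar U_k^r$. Up to $o(d)$, group $k$ contributes $\frac dN\PP(\Pi_k\ge1)$ false negatives in expectation. By \eqref{eq:bias}, it contributes $\frac dN\E[\Pi_k\one\{\Pi_k<1\}]$ false positives. As $\min\{1,x\}\le G(x)$,
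\begin{equation}\label{eq:BPerr}
\E|\D_1\triangle\D|\le\frac dN\sum_{k=1}^N\Phi(\bar U_k^r)+o(d).
\end{equation}

\paragraph{Comparison with a half-infinite chain}
Write $U\preceq U'$ if $\E f(U)\le\E f(U')$ for all increasing concave $f$. It suffices to check bounded $f$. This order is preserved by mixtures and independent products, and $\Phi$ is monotone in it.

The map from $(V_k)$ to $U_j$ in \eqref{eq:DE} is also monotone. Indeed, move the law of one $V_k$ linearly towards that of $V_k'\succeq V_k$. The derivative of $\E f(U_j)$ is $\frac\beta w\E[\chi(V_k')-\chi(V_k)]$, where
\[
\chi(v)=v\,\E[f(U_j+1/v)-f(U_j)],\qquad\chi(0)=0.
\]
The function $\chi$ is increasing and concave, so the derivative is non-negative.

Now run \eqref{eq:DE} for all $j\in\mathbb Z$, with $\mathcal W_j=\{k\ge1:j-w<k\le j\}$ and initial values $U_j^0=\beta$. By monotonicity, the resulting laws dominate those of the finite chain and increase with $j$. They have mean at most $\beta$, so $U_j^1\preceq U_j^0$, and they decrease with $r$. Their Laplace transforms are therefore monotone in $r$, and they converge in law to a fixed point $(U_j)$ of \eqref{eq:DE}. We have $U_j=0$ for $j\le0$, and $U_j$ increases to a limit $U_\infty$ with mean at most $\beta$. For $r$ large in terms of $w$, \eqref{eq:BPerr} becomes
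\begin{equation}\label{eq:BPerr2}
\E|\D_1\triangle\D|\le\big(\Phi(U_\infty)+1/w+o(1)\big)d .
\end{equation}

\paragraph{Bounding the fixed point}
Define $\bar U_k$ and $V_k$ from $(U_j)$ as before, and put $L_j=L_{U_j}$. The convexity of $\phi$ gives $\phi(L_j)-\phi(L_{j-1})\le(L_{j-1}-L_j)\log\frac1{L_j}$. Insert \eqref{eq:DE}, integrate, and use \eqref{eq:J2} with $vJ(u,1/v)=G(uv)$. With all factors independent, this gives
\[
\Psi(U_j)-\Psi(U_{j-1})\le\frac\beta w\sum_{k\in\mathcal W_j}\big(\E G(U_jV_k)-\E G(U_{j-1}V_k)\big).
\]
Let $\delta_k(v)=\E G(\bar U_kv)-\E G(\bar U_{k-1}v)$. Summing over $j\ge1$ gives
\begin{equation}\label{eq:shift}
c'\,\Psi(U_\infty)\le\gamma\sum_{k\ge1}\E\delta_k(V_k).
\end{equation}
On the other hand, replacing one factor at a time,
\[
\Phi(\bar U_k)-\Phi(\bar U_{k-1})=\sum_{a=0}^{\gamma-1}\E\delta_k(V_{k,a}),
\]
where $V_{k,a}$ is the product of $a$ copies of $\bar U_{k-1}$ and $\gamma-1-a$ copies of $\bar U_k$.

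Put $\rho_k=\E\sqrt{\bar U_k}-\E\sqrt{\bar U_{k-1}}$, so that $\sum_k\rho_k\le\sqrt\beta$. Both $G(x)$ and $2\sqrt x-G(x)$ are increasing and concave, so $0\le\delta_k(v)\le2\rho_k\sqrt v$. The laws of $\bar U_k$ and $\bar U_{k-1}$ differ by $\frac1w$ times the difference of two laws with mean at most $\beta$. Hence $|\E\delta_k(V_k)-\E\delta_k(V_{k,a})|=O(\rho_k/w)$, and \eqref{eq:shift} gives
\[
c'\,\Psi(U_\infty)\le\Phi(U_\infty)+O(1/w)\le c_\gamma\Psi(U_\infty)+O(1/w).
\]
Since $c'>c_\gamma$, both $\Psi(U_\infty)$ and $\Phi(U_\infty)$ are $O(1/w)$. By \eqref{eq:BPerr2},
\begin{equation}\label{eq:approx}
\E|\D_1\triangle\D|\le\big(O(1/w)+o(1)\big)d .
\end{equation}

\paragraph{Small sets of items are sparse}
For $X\subseteq\PD$, let $\ex(X)=\gamma|X|-|\bigcup_{i\in X}E_i|$, and let $\sh(X)$ be the number of shared tests that contain a defective member of $X$. Put $\eta_0=\frac1{4\gamma}$. We claim that, for some $\delta>0$ independent of $w$, the following hold w.h.p.
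\begin{enumerate}
\item[(i)] Every defective has $\gamma$ distinct tests, at least two of which are not shared.
\item[(ii)] Every $X\subseteq\PD$ with $|X|\le\delta d$ satisfies $\ex(X)+\frac{\sh(X)}{\gamma-1}\le(1+\eta_0)|X|$.
\end{enumerate}
A placement hits a given test with probability $O(p/d)$, so (i) fails with probability $O(p+dp^{\gamma-1})=o(1)$.

For (ii), fix a set $X$ of $m=\alpha d$ items, $b$ of which are non-defective. Expose the placements of the defectives outside $X$, then those of the defectives in $X$, and then the rest of $X$. A placement hits a test already hit by a defective with probability $O(p)$, and a test already hit by $X$ with probability $O(\alpha p)$. The first event must occur for all $\gamma b$ non-defective placements and for at least $\sh(X)$ defective ones. Exactly $\ex(X)$ of the placements for which the first event occurs also satisfy the second.

Since $p\le d^{-1/(\gamma-1)}\le\alpha^{1/(\gamma-1)}$, the probability that $X\subseteq\PD$ and $X$ violates (ii) is at most $O(1)^mq^b\alpha^{(1+\eta_0)m}$. Also, $\sum_b\binom d{m-b}\binom nbq^b\le(2e/\alpha)^m$. The union bound is thus $\sum_{1\le m\le\delta d}\big(O(1)(m/d)^{\eta_0}\big)^m$, which is $o(1)$ for small $\delta$.

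From now on assume (i) and (ii), that $o(d)$ defectives lie in shared tests, and that $|\D_1\triangle\D|\le\delta'd$, where $\delta'$ is small in terms of $\delta$ and $\gamma$.

\paragraph{Analysis of the pruning step}
The initial set $S_0$ contains $O(\delta'd)$ tests and meets $O(\delta'd)$ members of $\D_1$. At any time, let $X$ be the set of marked items. Suppose that $m_2$ of them had at least two tests in $S$ when marked, and $m_1$ had exactly one. Then $\ex(X)\ge|X|+m_2-|S_0|$.

A test outside $S_0$ contains just one member of $\D_1$. Each of the $m_1$ items therefore meets $S_0$, or is that member for a test of one of the $m_2$ items. Hence $m_1\le\gamma m_2+O(\delta'd)$. As long as $|X|\le\delta d$, property (ii) gives $m_2\le\eta_0|X|+|S_0|$, and so $|X|=O(\delta'd)$. The process thus stops with $O(\delta'd)$ marked items.

We next show that $B=\widehat\D\setminus\D$ is empty after pruning. Suppose it is not. The tests of $B$ lie outside $S$, so they are distinct and contain no other members of $\D_1$. Let $A\subseteq\D\setminus\D_1$ be the set of defectives in these tests. The members of $A$ are unmarked, so each has at least $\gamma-1$ tests outside $S$.

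Consider a test $t\notin S$ containing $k_t\ge1$ members of $A$. Its unique member of $\D_1$ is unmarked, so it either lies in $B$ or is defective. In the first case, $t$ contributes $k_t$ to $\ex(A\cup B)$. In the second case $t$ is shared, and contributes $k_t-1+\frac1{\gamma-1}\ge\frac{k_t}{\gamma-1}$ to the left side of (ii). Over the tests of $B$, the $k_t$ sum to at least $\max\{|A|,3|B|\}$. The left side of (ii) for $A\cup B$ is therefore at least
\[
|A|+\tfrac12\max\{|A|,3|B|\}\ge\tfrac98(|A|+|B|).
\]
Since $|A\cup B|\le\delta'd$, this contradicts (ii).

\paragraph{Analysis of the completion step}
While $\widehat\D\subseteq\D$, property (i) shows that every missing defective is live. Every unexplained test contains a missing defective, so only defectives are added.

Suppose that the process stops with $A=\D\setminus\widehat\D\ne\emptyset$, and let $P$ be the number of unshared tests of $A$. Each of them contains a live non-defective. Choose one for each such test, forming a set $B$ with $|B|\le\gamma|A|=O(\delta'd)$. All unexplained tests are tests of $A$, so $B$ has at least $\max\{2|B|,P\}$ placements in tests of $A$. With $\rho=\frac1{2\gamma-1}$, the left side of (ii) for $A\cup B$ is at least
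\[
\max\{2|B|,P\}+\frac{\gamma|A|-P}{\gamma-1}
\ge(1+\rho)|B|+(1-\rho)\frac{\gamma|A|}{\gamma-1}=(1+\rho)(|A|+|B|).
\]
This contradicts (ii), so the output is $\D$.

\paragraph{Combining the steps}
By \eqref{eq:approx} and Markov's inequality, $\limsup_nP_e=O(1/(\delta'w))$ for each fixed $w$ and a suitable $r=r(w)$, where $\delta'$ does not depend on $w$. Letting $w\to\infty$ slowly enough gives $P_e\to0$ in polynomial time. \hfill$\square$

\section{Conclusion}

For every constant $\gamma\ge3$ and $0<\theta<\frac{\gamma-1}{2\gamma-1}$, we have shown that non-adaptive group testing with $\gamma$-divisible items has a sharp threshold at $c_\gamma d(n/d)^{1/\gamma}$ tests. The threshold is optimal over all designs, lies strictly above the counting bound, and is attained in polynomial time. The converse holds for all $\theta\in(0,1)$, but we make no claim that it is tight for larger $\theta$, and we have not treated $\gamma=2$. It would be interesting to know whether interpolation on a fixed design can also give exact converses for other sparse inference problems in which the measurements greatly outnumber the non-zero entries of the signal.

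\end{document}
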